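# RootCert: How Far Can Efficient Certificates Improve the Spectral-Norm Lipschitz Bound for Self-Attention?

Claude

*Autonomous unpublished manuscript*

**Abstract.** SpecFormer bounds the local Lipschitz constant $L$ of self-attention on a Frobenius ball by the spectral norms of the weights. This bound and its later refinements have a slack that can grow linearly in the score scale $t$, the norm of the query–key matrix times the largest squared input norm. We determine how much of this slack a polynomial-time algorithm can remove. We measure slack against $1+L$ and ignore factors polynomial in the number and dimension of the tokens. Our setting is single-head layers with identity value matrices, without residual connections or normalization. For one layer, we introduce **RootCert**, which has slack $\sqrt t$, and prove that any smaller exponent is NP-hard. For every fixed depth $\ell\ge2$, we prove that the exponent in the slack $t^\ell$ of the layerwise norm bound is already optimal unless P = NP. Both lower bounds survive any constant enlargement of the ball.

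## 1 Introduction

A small local Lipschitz constant limits what an adversary can do within a perturbation budget. Hu et al. [1] apply this principle to Vision Transformers. For a self-attention layer with $N$ tokens and the Frobenius ball of radius $\delta$ around an input $X^0$, they give the bound

$$N(N+1)R^2\,\|W^V\|\big(\|W^Q\|\|W^K\|+1\big),\qquad R=\|X^0\|_F+\delta,$$

which we read as a statement for $R\ge1$. Their model, SpecFormer, penalizes the three spectral norms during training.

Later work lowered the dependence on $N$ and brought in the attention probabilities [3, 4]. The factor $R^2$ remained, because some inputs attain it [2]. However, that fact only limits bounds that see little of the input. A certifier is given $X^0$, $\delta$ and all the weights, and it may solve optimization problems. It could therefore hope to approach the true constant on every instance.

In this work, we determine how close it can get, as a power of the score scale $t$. We study single-head layers without residual connections or normalization, and we ignore polynomial factors in the number and dimension of the tokens.

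For one layer with a well-conditioned injective value matrix, RootCert reduces the worst-case slack from $t$ to $\sqrt t$. It also handles value matrices of rank at least three, with a loss given by a ratio of singular values, when compared against a slightly larger ball. Slack $t^{1/2-\varepsilon}$ is NP-hard, even for identity values and a positive diagonal query–key matrix.

A second layer removes this gain. With identity values and any fixed depth $\ell\ge2$, it is NP-hard to distinguish a Lipschitz constant of at most $t^\varepsilon$ from one of at least $t^{\ell-\varepsilon}$. The product of the layerwise norm bounds is of order $t^\ell$. Unless P = NP, no efficient certificate for these stacks has a better worst-case exponent than that product.

## 2 Related Work

### 2.1 Lipschitz Bounds for Self-Attention

Kim et al. [2] computed the Jacobian of attention. They showed that a zero query facing widely spread tokens has a large derivative, and our deep construction uses this amplifier. Castin et al. [3] proved a bound of order $\sqrt N$ for tokens of bounded norm and showed that this rate is tight over a range of lengths. Yudin et al. [4] refined the SpecFormer bound using the attention map. These results do not bound the ratio between the certificate and the true constant by a power of $t$ below one.

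### 2.2 Complexity of Certification

For ReLU networks, computing the Lipschitz constant is NP-hard [5], and Jordan and Dimakis [6] proved inapproximability in the $\ell_1$ and $\ell_\infty$ norms.

The closest result for attention is due to Ataei [7], who studies the maximum of a linear function of one head's output. That problem is NP-hard, and hard to approximate within a fixed fraction of the output range, when the tokens vary in boxes. The reduction relies on the vertices of the boxes, and the case of balls with more keys is left open there. We work on balls, obtain gaps that grow polynomially with $t$, and match them with upper bounds. Our one-layer construction also proves that this open case is NP-hard (Remark 1).

We use two older ideas. The first is the hardness of maximizing a quadratic function or a norm over a polytope, due to Bellare and Rogaway [8] and Brieden [9]. The second is convexification by a quadratic correction, as in the $\alpha$BB method [10].

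## 3 Preliminaries

An input $X$ has rows $x_1,\dots,x_N\in\mathbb R^d$, with $N,d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put $A=W^QW^{K\top}/\sqrt D\ne0$, where $D$ is the head dimension. Put $V=W^{V\top}$, normalized so that $\|V\|=1$. A layer is the map

$$f(X)=\operatorname{softmax}(XAX^\top)XV^\top .$$

For a stack $F$ of $\ell$ layers with score matrices $A_1,\dots,A_\ell$ and Jacobian $J_F$, define

$$L(\delta)=\max_{\|X-X^0\|_F\le\delta}\|J_F(X)\|,\qquad R=\|X^0\|_F+\delta,\qquad t=R^2\max_r\|A_r\|.$$

Then $L(\delta)$ is the Lipschitz constant of $F$ on the ball. Multiplying $X^0$ and $\delta$ by $\lambda$ and dividing every $A_r$ by $\lambda^2$ changes neither $L$ nor $t$. Algorithms receive the matrices and $\delta>0$ as rational numbers.

For a fixed row $i$, let

$$q=A^\top x_i,\quad k_j=Ax_j,\quad v_j=Vx_j,\quad s_j=x_i^\top Ax_j,\quad p=\operatorname{softmax}(s).$$

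We write $s_{ij}$ and $p_{ij}$ when the row matters. A bar denotes an average under $p$, so that $f_i=\bar v$. Differentiation gives, as in [2],

$$\frac{\partial\log p_j}{\partial x_m}=(\mathbf 1_{m=j}-p_m)\,q+\mathbf 1_{m=i}(k_j-\bar k),\tag{1}$$

$$\frac{\partial f_i}{\partial x_m}=p_m\big[V+(v_m-\bar v)q^\top\big]+\mathbf 1_{m=i}C,\qquad C=\sum_jp_j(v_j-\bar v)(k_j-\bar k)^\top.\tag{2}$$

Either one of the two averages may be omitted from $C$. Hence

$$\|J_{f_i}\|\le1+\sum_jp_j|v_j-\bar v|\,(|q|+|k_j|).\tag{3}$$

We often use the following inequality, valid for any vectors $u_j$ and $u$:

$$\sum_jp_j|u_j-\bar u|\le2\sum_jp_j|u_j-u|.\tag{4}$$

**Proposition 1 (Norm bound; cf. [1, 3]).** *If all input tokens have norm at most $\rho$, then $\|J_F\|\le N^{\ell/2}\prod_r(1+4\|A_r\|\rho^2)$. In particular, $L(\delta)\le N^{\ell/2}(1+4t)^\ell$.*

This follows from (3), because a layer never increases the largest token norm.

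## 4 Theoretical Analysis

We judge a bound by its worst-case ratio to the truth.

**Definition 1 (Certificate and exponent).** A *certificate* is a deterministic algorithm that outputs a number $U\ge L(\delta)$. It has *exponent* $\alpha\ge0$ on a class of instances if, throughout that class,

$$U\le(Nd)^{O(1)}(1+t)^\alpha\,(1+L(\delta)).$$

The $1$ in the last factor is the Lipschitz constant of a value map.

**Theorem 1 (Optimal exponent).** *Assume P ≠ NP. Fix $\ell$, and consider stacks with $V=I$ in every layer. The least exponent of a polynomial-time certificate is*

$$\alpha_\ell=\begin{cases}1/2,&\ell=1,\\ \ell,&\ell\ge2.\end{cases}$$

The upper bounds are Proposition 1 and Theorem 3 below. The lower bounds come from the following gap theorem, proved in Appendix A.

**Theorem 2 (Hardness).** *Fix integers $\ell,c\ge1$ and a real $0<\varepsilon<1/4$. For stacks with $V=I$ in every layer and $Nd\le t^\varepsilon$, it is NP-hard to distinguish*

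$$L(\delta)\ge t^{\alpha_\ell-\varepsilon}\qquad\text{from}\qquad L(c\delta)\le t^\varepsilon.$$

*This holds with polynomially bounded numerators and denominators. For $\ell=1$, it holds with $A$ diagonal and positive definite.*

In the second case, a certificate of exponent $\alpha$ outputs at most $t^{\alpha+O(\varepsilon)}$. If $\alpha<\alpha_\ell$ and $\varepsilon$ is small, this separates the two cases. This proves the lower bounds in Theorem 1, even when $L(c\delta)$ replaces $L(\delta)$ in the displayed inequality of Definition 1.

**Attention as a gate.** The construction surrounds the key of one token, the *gate*, with the keys of many *guards*. It is NP-hard to decide whether any admissible query can prefer the gate to all the guards. The gate's value is at distance $M\approx\sqrt t$ from theirs, so opening the gate produces a slope of order $M$. A slope of order $M^2$ would also need a large query or large key differences, and RootCert can detect those. In a stack, however, the gate can decide whether the second layer erases or amplifies a slope of order $M^2$ created elsewhere in the first.

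**Comparison with existing bounds.** Let all tokens be equal and let $\delta\to0$. Then $L(\delta)\to1$ by (2), while the earlier bounds grow linearly in $t$.

| One-layer bound | Value on equal tokens | Exponent for $V=I$ |
|---|---|---|
| SpecFormer [1] | $\ge t$ | at least $1$ |
| Castin et al. [3] | $\ge t/\sqrt N$ | $1$ |
| Yudin et al. [4] | $1+2t/N$ | $1$ |
| RootCert | $\sqrt N$ | $1/2$ |

## 5 RootCert

We now consider one layer. Rescale so that $\|A\|=1$, which gives $R=\sqrt t$. Let $\mathcal B$ be the ball of radius $\delta$ around $X^0$.

### 5.1 Bounding the Attention Weights

Fix a row, and let $o$ be an index of largest score at $X^0$. We would like to know $\pi_j=\max_{\mathcal B}p_j$. The gate construction makes this hard, so we compute two substitutes:

$$T_j=\max_{\mathcal B}\,(s_j-s_o),\qquad S_j=\max_{X\in\mathcal B}\big[\log p_j(X)+2\big(\delta^2-\|X-X^0\|_F^2\big)\big].$$

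Both are at least $\log\pi_j$. The first is a trust-region problem. The second is a concave maximization. Indeed, the quadratic form $s_m-s_j$ has operator norm at most $2$, so every exponent in

$$\log p_j-2\|X-X^0\|_F^2=-\log\sum_m\exp\big(s_m-s_j+2\|X-X^0\|_F^2\big)$$

is convex.

> **Algorithm 1: RootCert**
>
> For each row $i$:
> 1. At $X^0$, compute $o$, $\gamma=|q|$, $\kappa_j=|k_j-k_o|$, $\nu_j=|v_j-v_o|$ and $G_j=R\kappa_j+\gamma\nu_j$.
> 2. For $j\ne o$, compute $\hat\pi_j=\min\{1,e^{T_j},e^{S_j}\}$.
> 3. Set $U_i=1+2\sum_{j\ne o}\hat\pi_j\,(G_j+6R\delta)$.
>
> Return $U=(\sum_iU_i^2)^{1/2}$.

Both maxima can be estimated from above, within additive error $1$, in polynomial time [11, 12]. Polynomially many bits of the normalizing constants suffice for this accuracy, and the error changes $U$ by a constant factor. Rounding each $\hat\pi_j$ up by at most $(1+R)^{-2}$ keeps the bit length polynomial and adds $O(N)$ to $U_i$. We may therefore analyze the exact quantities.

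### 5.2 Approximation Guarantee

Let $1=\sigma_1\ge\dots\ge\sigma_d\ge0$ be the singular values of $V$, padded with zeros if needed.

**Theorem 3 (RootCert).** *For one layer, RootCert runs in polynomial time and returns $U\ge L(\delta)$. The following bounds hold with absolute implied constants.*

*(a) If $\sigma_d>0$, then $U\le N^{O(1)}\sigma_d^{-1}(1+\sqrt t)\,(1+L(\delta))$.*

*(b) If $\sigma_3>0$, then $U\le N^{O(1)}\sigma_3^{-1}(1+\sqrt t)\,\big(1+L\big(\sqrt{\delta^2+1/\|A\|}\big)\big)$.*

*(c) If $V=I$, then $U\le N^{O(1)}(1+\sqrt t)\,L(\delta)$.*

The proof is in Appendix B. Part (b) covers heads with $3\le D<d$ and $\sigma_3>0$. Its exponent is also optimal unless P = NP. The hard instances have $\|A\|\delta^2\ge1$, so the enlarged radius is at most $2\delta$ on them.

## 6 Conclusion

For identity values, and assuming P ≠ NP, efficient computation can halve the exponent of the slack in the spectral-norm bound for one layer. It cannot lower that exponent for a deeper stack.

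These are worst-case results. We have not optimized the powers of $N$, and we make no claim about trained models. For one layer with an arbitrary value matrix and no enlargement of the ball, we only place the optimal exponent in $[1/2,1]$.

## A Proof of Theorem 2

### A.1 A Geometric Gap Problem

The next lemma is a form of the known hardness of norm maximization [8, 9]. We include a proof to obtain the normalization we need.

**Lemma 1.** *Fix an integer $\Gamma\ge1$. Given rational vectors $z_1,\dots,z_n$ with polynomially bounded numerators and denominators, it is NP-hard to distinguish the following cases.*

- *Yes: some unit vector $u$ has $z_j\cdot u\le1/4$ for all $j$.*
- *No: every vector $u$ has $\max_jz_j\cdot u\ge\Gamma|u|$.*

*Proof.* We use the hardness of Label Cover [13, 14]. An instance is a left-regular bipartite graph with a map $\psi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e$ if $\psi_e$ sends the left label to the right label. For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.

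Take $\eta=(12\Gamma)^{-2}$. By taking disjoint copies, assume that the number $n_0$ of left vertices is a square. Introduce a variable $y_{v\xi}$ for each left vertex $v$ and label $\xi\in\Sigma$. Write $y_v(I)=\sum_{\xi\in I}y_{v\xi}$, and impose

$$y_{v\xi}\ge-\eta/|\Sigma|,\qquad y_v(\Sigma)\le1,\qquad y_v(\psi_e^{-1}\xi')-y_{v'}(\psi_{e'}^{-1}\xi')\le\eta/|\Sigma|.$$

The last constraint ranges over all $\xi'\in\Sigma'$ and all ordered pairs of edges $e=(v,w)$, $e'=(v',w)$. The indicator vector of a satisfying labeling is feasible and has squared norm $n_0$.

Now take a negative instance and a feasible $y$ with positive part $y^+$. Then $y_v^+(\Sigma)\le2$. Let $\beta_v=\max_\xi y^+_{v\xi}$, and give $v$ a maximizing label. For each non-isolated right vertex, fix an incident edge $e'$ with left end $v'$. Choose its label at random, giving each $\xi'$ probability at least $y^+_{v'}(\psi_{e'}^{-1}\xi')/2$.

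By the first and third constraints, each edge at $v$ is satisfied with probability at least $(\beta_v-\eta)/2$. By left-regularity, the average of $\beta_v$ is therefore at most $3\eta$. Since $|y_v|^2\le2\beta_v+\eta$, we obtain $|y|^2\le7\eta n_0$.

Substitute $y=\sqrt{n_0}\,u$. The origin satisfies every constraint strictly, so each constraint can be written as $z_j\cdot u\le1/4$. In the positive case, this polytope contains a unit vector. In the negative case, it lies in the ball of radius $\sqrt{7\eta}<1/(4\Gamma)$. Every $u$ of norm $1/(4\Gamma)$ then violates a constraint, and homogeneity gives the No condition. ∎

**Parameters.** Apply Lemma 1 with $\Gamma=2c$, and put $Z=c+\max_j|z_j|$. Both constructions use $\delta=1$ and $a=32\log_2M$. Here $M$ is the least power of two above $K(NdZ)^K$, for a sufficiently large constant $K=K(\ell,c,\varepsilon)$. Note that $e^{-a/32}\le1/M$. Implied constants depend only on $\ell$ and $c$.

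In both constructions $\max_r\|A_r\|=a$ and $M^2\le t\le O(aNM^2)$. We will prove

$$\text{Yes: }\ L(1)=\Omega\big(M^{2\alpha_\ell}/N^{\ell-1}\big),\qquad\text{No: }\ L(c)=O\big(N^{\ell/2}aZ^2\big).\tag{5}$$

For large $K$, each of $N,d,Z,a$ and the implied constants is at most an arbitrarily small power of $M$. Thus (5) implies Theorem 2. In the No case, we even allow every token to move by $c$.

### A.2 One Layer

Write tokens as $(h,y)$, with $h\in\mathbb R$. The center consists of a gate $x_0=(M,0)$ and guards $x_j=(2M,z_j)$ for $1\le j\le n$. The scores are

$$s_{ij}=a\Big(\frac{h_ih_j}{4M^2}+y_i\cdot y_j\Big).$$

**Yes case.** At the center, $s_{0j}-s_{00}=a/4$ for each guard, so $p_{00}\le1/M$. Move $y_0$ to the unit vector $u$. Then

$$s_{00}-s_{0j}=a(1-u\cdot z_j-1/4)\ge a/2,$$

so $p_{00}\ge1-1/M$. The $h$-coordinate of $f_0$ equals $2M-Mp_{00}$. It falls from at least $2M-1$ to at most $M+1$. Hence $L(1)\ge M-2$.

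**No case.** Take any perturbed input and any row $i$. Choose a guard $j$ with $z_j\cdot y_i\ge2c|y_i|$. Since $|y_j-z_j|\le c$ and $|y_0|\le c$, we have $y_i\cdot(y_j-y_0)\ge0$. Also $h_i\ge M/2$ and $h_j-h_0\ge M/2$. Therefore $s_{ij}-s_{i0}\ge a/16$, and $p_{i0}\le1/M$.

The guards are within $O(Z)$ of $x_1$, and the gate is within $O(M)$ of it. By (4), $\sum_jp_{ij}|x_j-\bar x|=O(Z)$. All queries and keys have norm $O(aZ)$. Now (3) gives $\|J_{f_i}\|=O(aZ^2)$, which proves (5) for $\ell=1$.

**Remark 1.** In the No case, the $h$-coordinate of $f_0$ is always at least $2M-c-2$. In the Yes case, it reaches $M+1$ or less. Optimizing one output coordinate over a product of Euclidean unit balls is therefore NP-hard.

### A.3 Two or More Layers

Write tokens as $(h,y,g,w)$, with $h,g,w\in\mathbb R$. Put $\theta=1/(192c^2)$, $b_0=M/(8c)$ and $\zeta=h-2g$. The center consists of a gate, $n$ guards and two *poles*:

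$$x_0=(-M,0,0,0),\qquad x_j=(M,z_j,0,0),\qquad x_\pm=(M,0,M,\pm b_0).$$

Thus $\zeta=M$ on the guards and $\zeta=-M$ on the other three tokens. In terms of each layer's own input, the scores are

$$\begin{aligned}
\text{layer }1:&\quad a\Big(y_i\cdot y_j-\frac{h_ih_j}{8M^2}+\theta w_iw_j+\theta\frac{h_ig_j}M\Big),\\
\text{layer }2:&\quad h_i\zeta_j+w_iw_j,\\
\text{layers }3,\dots,\ell:&\quad w_iw_j.
\end{aligned}$$

Call a quantity *negligible* if its size is at most $e^{-\Omega(M)}$. Multiplication by $M^{O(1)}$ preserves this property. Two facts about layer 1 hold in both cases, whenever each token moves by at most $c$.

**(P1)** *The gate gives negligible weight to the poles.* In row $0$, compare a guard with a pole. The last score term favors the guard by at least $a\theta M/4$. The third term favors the pole by at most $a\theta c(b_0+2c)$. The other terms contribute $O(aZ^2)$. The margin is thus at least $a(\theta M/8-O(Z^2))=\Omega(M)$.

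**(P2)** *Every row $i\ne0$ gives negligible weight to the non-poles.* Compare a non-pole with the pole whose sign agrees with $w_i$, taking either pole if $w_i=0$. The third term does not favor the non-pole, because $b_0\ge2c$. The last term favors the pole by at least $a\theta M/4$. The other terms contribute $O(aZ^2)$.

**No case.** Choose a guard $j$ with $y_0\cdot(y_j-y_0)\ge0$, as in Section A.2. In layer 1,

$$s_{0j}-s_{00}\ge a\big(1/16-2\theta c^2-4\theta c\big)\ge a/32,$$

so $p_{00}\le1/M$. Together with (P1) and (4), this gives $\sum_jp_{0j}|x_j-\bar x|=O(Z)$. The gate's query and all non-pole keys have norm $O(aZ)$. By (3) and (P1), the first-layer output $x_0'$ has a Jacobian of norm $O(aZ^2)$.

The same weight estimates and (P2) show that the first-layer outputs satisfy

$$h_i'\ge M/2,\quad|w_i'|\le M/4\quad\text{for all }i,\qquad\zeta_0'\ge M/2,\qquad\zeta_j'\le-M/2\quad\text{for }j\ne0.$$

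In layer 2, every row therefore prefers token $0$ to each other token by at least $M^2/2-M^2/8$. By (2) and (4), each row of that layer differs negligibly from the map $X'\mapsto x_0'$, in both value and Jacobian. The first two layers together have a Jacobian of norm $O(\sqrt NaZ^2)$.

After layer 2, the set of tokens has negligible diameter. Later layers take convex combinations, so this persists. By (3), each later layer has a Jacobian of norm at most $2\sqrt N$. This proves the No part of (5).

**Yes case.** Move $y_0$ to $u$. We bound the Jacobian at this input from below.

In layer 1, $s_{00}-s_{0j}=a(3/4-u\cdot z_j)\ge a/2$ for every guard. With (P2), this shows that every row gives the guards total weight at most $NM^{-16}$. Hence $|\zeta_j'+M|\le1/M$ for all $j$, while $|h_i'|\le M$. Up to a constant in each row, the scores of layer 2 are therefore within $1$ of $w_i'w_j'$.

Consider the operation that exchanges the poles and negates every $w$-coordinate. It fixes our input and commutes with every layer. After $r$ layers, all non-poles therefore have $w=0$. The poles have $w=\pm b_r$ for some $b_r$, and they agree in their other coordinates.

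Each pole gives itself weight at least $3/4$ in every layer. In layer 1, this follows from (P2) and the margin $2a\theta b_0^2$ over the other pole. In layer $r+1\ge2$, it follows inductively from the margin $b_r^2-2$. Thus $b_r/2\le b_{r+1}\le b_r$, and $b_r=\Theta(M)$ throughout.

Let a dot denote the derivative with respect to the input coordinate $w_1$ of guard $1$. Let $D_r$ be the value of $\dot w_1$ after $r$ layers. Row $1$ always has $p_{1+}=p_{1-}$ and $\bar w=0$. In terms of the input to layer $r+1$,

$$D_{r+1}=\sum_jp_{1j}\dot w_j+p_{1+}b_r\,(\dot s_{1+}-\dot s_{1-}).\tag{6}$$

For $r=0$, this gives $D_1=p_{11}+2p_{1+}a\theta b_0^2=\Omega(M^2)$, by (P2).

For $r\ge1$, the scores of row $1$ are within $1$ of a constant, so $p_{1+}\ge e^{-2}/N$. Since $w_1=0$ and $\zeta_+=\zeta_-$,

$$\dot s_{1+}-\dot s_{1-}=2b_rD_r+\mathbf 1_{r=1}\,h_1'(\dot\zeta'_+-\dot\zeta'_-).$$

The last term is negligible. Indeed, by (2), the first-layer blocks $\partial f_\pm/\partial x_1$ carry the factor $p_{\pm1}$, which is negligible by (P2). Proposition 1 bounds the sum in (6) by $O((\sqrt NaM^2)^r)$. Therefore

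$$D_{r+1}\ge\Omega(M^2/N)\,D_r-O\big((\sqrt NaM^2)^r\big).$$

Our choice of $M$ makes $M^2$ much larger than $(N^{3/2}a)^\ell$. Induction gives $D_r=\Omega(M^{2r}/N^{r-1})$ for $r\le\ell$. This proves (5), and with it Theorem 2. ∎

## B Proof of Theorem 3

Recall that $\|A\|=\|V\|=1$. Fix a row $i$. The symbol $\lesssim$ hides a factor $N^{O(1)}$. Define

$$E_k=\max_{\mathcal B}\sum_jp_j|k_j-\bar k|,\qquad E_v=\max_{\mathcal B}\,|q|\sum_jp_j|v_j-\bar v|,\qquad\omega=\min\big\{1,\max_{j\ne o}e^{T_j}\big\}.$$

Note that $\pi_j\le\hat\pi_j\le\omega$ for $j\ne o$. For disjoint index sets $I,I'$ and any vectors $u_j$, the triangle inequality gives

$$\sum_{j\in I,\,m\in I'}p_jp_m|u_j-u_m|\le\sum_jp_j|u_j-\bar u|.\tag{7}$$

### B.1 Soundness

By (2), we have $\|J_{f_i}\|\le1+E_v+RE_k$ on $\mathcal B$. Throughout $\mathcal B$,

$$|k_j-k_o|\le\kappa_j+2\delta,\qquad|q||v_j-v_o|\le\gamma\nu_j+4R\delta.$$

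Applying (4) with centers $k_o$ and $v_o$ gives $\|J_{f_i}\|\le U_i$. Hence $L(\delta)\le U$.

### B.2 Bounding the Certificate

The first lemma shows that a large error in $\hat\pi_j$ can be charged to other terms.

**Lemma 2.** *For $j\ne o$, we have $\hat\pi_jG_j\lesssim\max_m\pi_mG_m+R\delta\omega$.*

*Proof.* Let $X$ attain $S_j$. If $X$ is on the boundary of $\mathcal B$, then $\hat\pi_j\le p_j(X)\le\pi_j$. If $p_j(X)\ge1/2$, then $\hat\pi_j\le2\pi_j$. The claim follows in both cases.

Otherwise $X$ is interior and $p_j(X)<1/2$. Stationarity gives $\nabla\log p_j=4(X-X^0)$, so every block in (1) has norm at most $4\delta$. The blocks sum to $k_j-\bar k$, which gives $|k_j-\bar k|\le4N\delta$. The block $m=j$ then gives $|q|\lesssim\delta$. Hence $\gamma\lesssim\delta$ and $\gamma\nu_j\lesssim R\delta$. Moreover,

$$\kappa_j\le2\delta+|k_j-\bar k|+|\bar k-k_o|\le(4N+4)\delta+\sum_m\pi_m\kappa_m.$$

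Thus $G_j\lesssim\max_m\pi_mG_m+R\delta$. Multiply by $\hat\pi_j\le\omega\le1$. ∎

**Lemma 3.** *For $j\ne o$, we have $\pi_jG_j\lesssim RE_k+E_v+R\delta\omega$.*

*Proof.* We first show that $\pi_j\kappa_j\lesssim E_k+\delta\omega$. We may assume $\kappa_j>4N\delta$. The numbers $\kappa_m$ include $\kappa_o=0$ and $\kappa_j$. The indices therefore split into sets $I\ni j$ and $I'\ni o$ whose $\kappa$-values are separated by at least $\kappa_j/N$. Throughout $\mathcal B$, keys in different sets are at distance at least $\kappa_j/N-2\delta\ge\kappa_j/(2N)$.

We have $p(I')\ge1/N$ at $X^0$, and $p(I)\ge\pi_j$ at some $X\in\mathcal B$. Some point of the segment between them has $p(I)p(I')\ge\pi_j/(2N)$. To see this, take $X$ if $p(I)\le1/2$ there, and take $X^0$ if $p(I)\ge1/2$ there. Otherwise take an intermediate point with $p(I)=1/2$. At the chosen point, (7) gives $\pi_j\kappa_j\le4N^2E_k$.

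It remains to show that $\pi_j\gamma\nu_j\lesssim E_v+R\delta\omega$. This is immediate if $\gamma\le2\delta$ or $\nu_j\le4N\delta$. Otherwise $|q|\ge\gamma/2$ throughout $\mathcal B$. The same argument, applied to the values, then gives $\pi_j\gamma\nu_j\le8N^2E_v$. ∎

Both lemmas leave the term $R\delta\omega$. We control it using the curvature of the scores.

**Lemma 4.** *Suppose $\sigma_2>0$, and let $H=1+E_k+E_v/\sigma_2$. Then $\delta\omega\lesssim H$.*

*Proof.* We may assume $\delta\ge100N$. For $X\in\mathcal B$, let $\chi(X)=(\delta^2-\|X-X^0\|_F^2)^{1/2}$. We claim that, for distinct $j,m$,

$$p_jp_m|k_j-k_m|\le H,\qquad p_jp_m|q|\,\chi(X)\le2H.\tag{8}$$

The first inequality is (7). For the second, assume by symmetry that $m\ne i$. Choose a unit vector $e\perp q$ with $|Ve|\ge\sigma_2$, signed so that $e\cdot(x_m-x_m^0)\le0$. Adding $\chi(X)e$ to $x_m$ keeps the input in $\mathcal B$ and changes neither $p$ nor $q$. It changes $v_j-v_m$ by at least $\sigma_2\chi(X)$. By (7), $p_jp_m|q||v_j-v_m|\le E_v$ at both inputs. This proves (8).

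Let $\mu(r)$ be the maximum of $s_j-s_o$ over $j\ne o$ and $\|X-X^0\|_F\le r$. This function is continuous and nondecreasing, and $\mu(0)\le0$. Take the largest $r\le\delta$ with $\mu(r)\le0$. Then $e^{\mu(r)}=\omega$, and $p_o\ge1/N$ throughout the ball of radius $r$. Let $j$ and $X^0+\Delta$ attain $\mu(r)$, and put $\phi=s_j-s_o$.

*Case 1: $r\ge\delta/2$.* The quadratic form $\phi(X)=x_i^\top A(x_j-x_o)$ has largest eigenvalue at least $1/5$. To see this, take unit vectors $y,z$ with $y^\top Az=1$. We can arrange $x_i=y$ and $x_j-x_o=z$ with $\|X\|_F^2\le5$, whether or not $i\in\{j,o\}$.

At a global maximum of a quadratic on a ball, the Lagrange multiplier is at least the largest eigenvalue of the quadratic part, and complementary slackness holds [15]. Hence

$$\nabla\phi(X^0+\Delta)=2\lambda\Delta,\qquad\lambda\ge1/5,\qquad\|\Delta\|_F=r.$$

Put $\eta=1/(\lambda r^2)\le5/r^2$ and $Y=X^0+(1-\eta)\Delta$. The form $\phi$ has norm at most $2$, and $r\ge100$. Therefore

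$$\phi(Y)\ge\mu(r)-2-2\eta^2r^2\ge\mu(r)-3,$$

$$\|\nabla\phi(Y)\|_F\ge2\lambda r-4\eta r\ge\lambda r,\qquad\chi(Y)^2\ge\eta r^2=1/\lambda.$$

At $Y$ we have $p_jp_o=p_o^2e^\phi\ge e^{-3}\omega/N^2$. Since $\|\nabla\phi\|_F\le2|q|+|k_j-k_o|$, the bounds (8) give $\omega\lambda r\lesssim H(1+\sqrt\lambda)$. As $\lambda\ge1/5$, we conclude that $\omega\delta\lesssim H$.

*Case 2: $r<\delta/2$.* Now $\omega=1$, and $j$ and $o$ tie for the largest score at $X^0+\Delta$. We may assume $N^3H\le\delta/8$, since otherwise we are done. We will find a tie with $|q|\ge1$ well inside $\mathcal B$.

Choose a unit vector $y$ with $|A^\top y|=1$, signed so that $|q+A^\top y|\ge1$ at $X^0+\Delta$. Translate every token by $\tau y$, for $0\le\tau\le1$. This path stays within $\delta/2+\sqrt N\le5\delta/8$ of $X^0$ and preserves key differences. Up to a common shift, the scores are affine in $\tau$, with slopes $y\cdot k_m$.

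When two indices tie for the largest score, (8) shows that their slopes differ by at most $N^2H$. The upper envelope of $N$ lines changes line at most $N-1$ times. At $\tau=1$, both $s_j$ and $s_o$ are therefore within $N^3H$ of the largest score. In particular, the two largest scores differ by at most $N^3H$.

One of those two indices differs from $i$. Move its token along $\pm q$ until the two scores tie, raising the second or lowering the first. This changes no other score in the row and leaves $q$ fixed. Since $|q|\ge1$, the move has length at most $N^3H\le\delta/8$.

The resulting input has $\chi\ge\delta/2$, $|q|\ge1$, and two weights of at least $1/N$. By (8), $\delta\le4N^2H$. ∎

Combining Lemmas 2–4, and noting that $G_o=0$, gives

$$U_i\lesssim(1+R)\,(1+E_k+E_v/\sigma_2).\tag{9}$$

### B.3 Comparison with the True Constant

Write $L=L(\delta)$. For $m\ne i$, equation (2) gives $p_m|v_m-\bar v||q|\le1+L$. The vectors $p_m(v_m-\bar v)$ sum to zero, which controls the term $m=i$. The blocks in (2) sum to $V+C$. Hence

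$$E_v\lesssim1+L,\qquad\|C\|\lesssim1+L\ \text{ on }\mathcal B.\tag{10}$$

**Part (a).** Let $\Lambda$ be the covariance of the tokens under $p$, so that $C=V\Lambda A^\top$. The key covariance $A\Lambda A^\top$ has norm at most $\|C\|/\sigma_d$ and rank at most $N$. By Cauchy–Schwarz,

$$\Big(\sum_jp_j|k_j-\bar k|\Big)^2\le\operatorname{tr}(A\Lambda A^\top)\le N\|C\|/\sigma_d.$$

Thus $E_k\le1+E_k^2\lesssim(1+L)/\sigma_d$. Since $\sigma_2\ge\sigma_d$ and $R=\sqrt t$, part (a) follows from (9) and (10).

**Part (b).** Let $L^+=L(\sqrt{\delta^2+1})$. Fix $X\in\mathcal B$ and $m\ne i$. Let $z$ be a unit vector with $z\cdot(k_m-\bar k)=|k_m-\bar k|$. Choose a unit vector $e$ orthogonal to both $q$ and $A^\top z$, with $|Ve|\ge\sigma_3$ and $e\cdot(x_m-x_m^0)\le0$.

Adding $e$ to $x_m$ keeps the input within distance $\sqrt{\delta^2+1}$ of $X^0$. It changes neither $p$ nor any $z\cdot k_j$. It therefore changes

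$$Cz=\sum_jp_jv_j\,(k_j-\bar k)\cdot z$$

by exactly $p_m|k_m-\bar k|\,Ve$. Applying (10) on the larger ball gives $p_m|k_m-\bar k|\lesssim(1+L^+)/\sigma_3$. The vectors $p_m(k_m-\bar k)$ sum to zero, so $E_k\lesssim(1+L^+)/\sigma_3$. Part (b) follows from (9) and (10) after undoing the rescaling.

**Part (c).** By part (a), it suffices to show that $1\lesssim L$ when $V=I$. Work at $X^0$, and let $x_i$ be a longest token. Applying (2) to a unit vector orthogonal to $q$ gives $L\ge p_m$ for each $m\ne i$. We may therefore assume that all these weights are at most $(8N)^{-2}$. Then $p$ is not uniform, so $x_i\ne0$. By (4),

$$|Cx_i|=\Big|\sum_jp_j(s_j-\bar s)x_j\Big|\le2|x_i|\sum_{m\ne i}p_m\log\frac1{p_m}\le2|x_i|\sum_{m\ne i}\sqrt{p_m}\le\frac{|x_i|}4.$$

The $N$ blocks in (2) sum to $I+C$, which thus has norm at least $3/4$. Hence $L\ge3/(4N)$. ∎
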